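# Width-Free Bounds for the Worst-Class Robust Error and Their Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust accuracy of a neural network can differ sharply between classes, so guarantees are needed for its worst class. Jin et al. (2025) gave a PAC-Bayesian guarantee of this kind, with a complexity term that grows polynomially in the width and in the number of classes. We remove both dependences and obtain a fast rate when the empirical error is small. The width is replaced by the stable rank of each layer plus an *attack dimension*, which counts the input directions in which the adversary can appreciably move the margin. Without an adversary, our method improves the recent width-free sample complexity of Shamir (2026) from quartic to quadratic in the inverse accuracy, for ReLU networks. With an adversary, we show that a quartic dependence is unavoidable. Our bound is tight up to logarithms already for two layers, where robust uniform convergence can need quadratically more samples than clean uniform convergence.

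## 1 Introduction

Small perturbations of the input can change the prediction of a deep network (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) reduces this vulnerability on average, but may leave some classes much less protected than others (Xu et al., 2021). The study of this "robust fairness" problem centers on the worst-class robust error.

Jin et al. (2025) bound this error by the spectral norm of the empirical robust confusion matrix plus a complexity term. That term contains the number of classes $d_y$, which enters through matrix concentration and a change of matrix norm. It also contains the width $h$, inherited from Neyshabur et al. (2018) and Xiao et al. (2023).

The factor $d_y$ can be avoided by treating the classes separately. The width is the real obstacle. For clean data, Shamir (2026) recently obtained a width-free bound from the same spectral and Frobenius norms, at the price of a quartic dependence on the inverse accuracy. His cover is built on a fixed sample, so it does not apply to inputs that an adversary chooses after seeing the network.

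In this work, we identify the quantity that replaces the width. Tab. 1 compares the results.

*Table 1: Samples per class for a constant generalization gap, up to logarithms. The network has $n$ layers, each of spectral norm 1 and stable rank $r$. The margin is $\gamma$, the data radius is $B$ and the attack radius is $\epsilon$.*

| Result | Setting | Samples |
|---|---|---|
| Jin et al. (2025) | robust | $d_y^2\,n^3(B+\epsilon)^2\,rh/\gamma^2$ |
| Xiao et al. (2023), applied to each class | robust | $n^3(B+\epsilon)^2\,rh/\gamma^2$ |
| Shamir (2026) | clean, scalar output | $nB^4r^2/\gamma^4$ |
| **Prop. 3.1** | clean | $n^3B^2r^2/\gamma^2$ |
| **Prop. 3.1** | robust | $n^3(B+\epsilon)^2\,r\min\{h,\ r+r\epsilon^2/\gamma^2\}/\gamma^2$ |
| **Prop. 4.1 (lower bound)** | robust, $n=2$, $\gamma\ll\epsilon\le B/2$ | $B^2\epsilon^2r^2/\gamma^4$ |

Our contributions are the following:

- We bound the worst-class robust error with no dependence on the width, the input dimension or the number of classes. The rate in the smallest class size improves from $m_{min}^{-1/2}$ to $m_{min}^{-1}$ when the empirical robust margin error vanishes. (Sec. 3)
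- We prove a matching lower bound for two-layer networks. In particular, their adversarial Rademacher complexity under Frobenius constraints can be as large as $m^{-1/4}$ up to logarithms, against $m^{-1/2}$ on clean data. (Sec. 4)

## 2 Preliminaries

**Basic setting.** Let $\mathcal X_B$ be the Euclidean ball of radius $B$ in $\mathbb R^d$, and let $\mathcal Y=\{1,\dots,d_y\}$ with $d_y\ge2$. The training set $\mathcal S$ consists of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X_B\times\mathcal Y$. Class $j$ has $m_j$ samples, and $m_{min}=\min_jm_j$. We condition on the labels and assume that every class occurs, so $d_y\le m$.

For fixed $n\ge2$, we consider networks
$$f_{\mathbf w}(x)=W_n\phi(W_{n-1}\cdots\phi(W_1x)\cdots),$$
where $\phi$ is the ReLU. The widths are arbitrary, and $h$ denotes the largest one. Given positive numbers $s_l\ge\|W_l\|_2$, put
$$\Lambda=\prod_{l=1}^ns_l,\qquad r_l=\max\{1,\|W_l\|_F^2/s_l^2\}.$$
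For $s_l=\|W_l\|_2$, the number $r_l\le h$ is the stable rank of $W_l$. Vector norms are Euclidean unless marked. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**PAC-Bayes.** We use the following standard consequence of the PAC-Bayes-kl inequality.

**Theorem 2.1 (Seeger, 2002; McAllester, 2003).** *Fix a prior $P$ on hypotheses and a $\{0,1\}$-valued loss. With probability at least $1-\delta$ over $m$ i.i.d. samples, the expected loss $R_Q$ and empirical loss $\hat R_Q$ of every posterior $Q$ satisfy*
$$R_Q\le\hat R_Q+\sqrt{2\hat R_Q\mathcal K/m}+2\mathcal K/m,\qquad \mathcal K=D_{\rm KL}(Q\|P)+\ln\frac{m+1}{\delta}.$$

**Adversarial setting.** Fix $\epsilon\ge0$. As in Xiao et al. (2023), the margin and the robust margin are
$$M(u,y)=u[y]-\max_{i\ne y}u[i],\qquad RM(x,y)=\min_{\|x'-x\|\le\epsilon}M(f_{\mathbf w}(x'),y).$$
The adversarial example $x'$ is a minimizer.

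Entry $(i,j)$ of the empirical confusion matrix $\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}$ is the fraction of class-$j$ training points for which $RM\le\gamma$ and the highest-scoring wrong class at $x'$ is $i$. Ties are broken by a fixed rule. The matrix $\mathcal C^{f_{\mathbf w}}_{\mathcal D'}$ is the population version with $\gamma=0$. The $j$-th column sums are
$$\hat R_{j,\gamma}=\frac1{m_j}\sum_{q:\,y_q=j}\mathbf 1[RM(x_q,j)\le\gamma],\qquad R_j=\mathbb P(RM(x,j)\le0\mid y=j).$$

**Problem definition.** The worst-class robust error is $\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_1=\max_jR_j$. With $s_l=\|W_l\|_2$, Proposition 3.1 of Jin et al. (2025) states that
$$\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_1\le\nu\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_2+\mathcal O\left(\sqrt{\frac{\nu^2d_y\,[\Phi'+\ln(nm_{min}/\delta)]}{(m_{min}-8d_y)\gamma^2}}\right),\tag{1}$$
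where
$$\Phi'=(B+\epsilon)^2n^2\Lambda^2\,h\ln(nh)\sum_lr_l.$$
Here $\nu$ is a constant with $\|\mathcal C\|_1\le\nu\|\mathcal C\|_2$ for confusion matrices $\mathcal C$. A matrix with one evenly spread column shows that a constant valid for all of them is at least $\sqrt{d_y-1}$. We seek a bound without $h$, $d_y$ and $\nu$, and ask how small such a bound can be.

## 3 Worst-class robust error and attack dimension

Our bound rests on two steps.

The first step changes the object to which PAC-Bayes is applied. Gaussian noise on the original weights has an effect that grows with the width. We instead place the posterior on a surrogate network built from sampled neurons. Noise biases a ReLU, so we add pairs of neurons that cancel this bias at successively finer noise levels. Finer levels cost more per neuron but need fewer neurons, and every level has the same KL budget.

The second step handles the adversary. The surrogate is accurate at any fixed input with very high probability, but not at all inputs simultaneously. We therefore reduce the attack to a finite set of additional inputs. The logarithm of the size of this set is governed by the **attack dimension**
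$$k=\#\Big\{\text{singular values of }W_1/s_1\text{ that exceed }\frac{\gamma}{4\epsilon\Lambda}\Big\},$$
with $k=0$ when $\epsilon=0$. The squared singular values sum to at most $r_1$, so
$$k\le\min\{d,\ h,\ 16\,r_1\epsilon^2\Lambda^2/\gamma^2\}.\tag{2}$$

**Remark 1 (Difference with previous work).** Shamir (2026) also compresses hidden layers by sampling neurons, at a single scale. Unbiased compressed estimators appear in Daniely and Granot (2019) for smooth activations. Our telescoping correction adapts multilevel Monte Carlo (Giles, 2008). Mustafa et al. (2022) discretize the perturbation in all $d$ dimensions. The new elements here are the multilevel surrogate, whose cost is additive in the stable rank and the log failure probability, and its use on a $k$-dimensional reparametrization of the attack.

**Proposition 3.1.** *For any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$, simultaneously for all $n$-layer ReLU networks of any widths, all choices of $s_l$, all $\gamma>0$ and all classes $j$:*
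$$R_j\le\hat R_{j,\gamma}+\sqrt{\frac{\hat R_{j,\gamma}\,\Gamma}{m_j}}+\frac\Gamma{m_j},$$
*where*
$$\Gamma=C\Big(\frac{\Psi\ln^6(2m)}{\gamma^2}+\ln\frac1\delta\Big),\qquad\Psi=(B+\epsilon)^2n^2\Lambda^2\sum_{l=1}^nr_l(r_l+k).$$
*In particular,*
$$\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_1\le\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_1+\sqrt{\frac{\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_1\,\Gamma}{m_{min}}}+\frac\Gamma{m_{min}}.\tag{3}$$

*Proof.* See Sec. 3.1 and App. E. $\square$

**Remark 2.** The empirical term of (3) is at most that of (1), so the spectral regularizer of Jin et al. still controls it. The factor $\nu^2d_y$ and the requirement $m_{min}>8d_y$ are gone. The width $h$ has become $r_l+k$, which never exceeds $2h$ and, by (2), stays bounded as $h,d\to\infty$ with the norms fixed. The cost is $\ln^6(2m)$ in place of $\ln(nh)$. Where this matters, one can take the minimum of (3) and the bound of Xiao et al. (2023) applied to each class.

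The method also gives a new bound for clean data.

**Corollary 3.2.** *Fix $s_l>0$ and $r_l\ge1$. On any $m$ points of $\mathcal X_B$, the class of scalar-output ReLU networks of arbitrary widths with $\|W_l\|_2\le s_l$ and $\|W_l\|_F^2\le r_ls_l^2$ has Rademacher complexity at most*
$$C\,B\Lambda\,n\Big(\sum_lr_l^2\Big)^{1/2}\frac{\ln^4(2m)}{\sqrt m}.$$

*Proof.* See App. E. $\square$

For accuracy $\eta B\Lambda$, this gives sample complexity $\tilde{\mathcal O}(n^2\eta^{-2}\sum_lr_l^2)$, whereas Shamir (2026) obtains $\tilde{\mathcal O}(\eta^{-4}\sum_lr_lr_{l+1})$. The exponent 2 is optimal even for linear predictors. For comparable stable ranks our bound is smaller once $\eta\ll1/n$. Shamir's has the better dependence on depth and allows general Lipschitz activations.

### 3.1 Sketch of Proof

We begin with a uniform estimate for sampling neurons, in which no dimension appears.

**Lemma 3.3.** *Let $(a,v)$ be a finitely supported pair of random vectors with $\|a\|^2,\|v\|^2\le\rho$ and $\|\mathbb Eaa^\top\|_2,\|\mathbb Evv^\top\|_2\le4$. Let $\chi$ be 1-Lipschitz with $|\chi(0)|\le1$. Suppose $N\ge3$ and $\vartheta:=\sqrt{\rho\ln^3N/N}\le1$. Then independent copies $(a_j,v_j)$ satisfy*
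$$\mathbb E\sup_{\|z\|\le1}\Big\|\frac1N\sum_{j=1}^Na_j\chi(v_j^\top z)-\mathbb E\,a\chi(v^\top z)\Big\|\le C\vartheta.$$

*Proof.* See App. B. $\square$

Next we define one layer of the surrogate. For integers $K,N\ge1$ and $0\le t\le K$, put
$$\sigma_t=2^{-6-t},\qquad\tau=\sigma_K,\qquad N_t=4^{K-t}N,\qquad\text{so that}\quad\frac{\sigma_t^2}{N_t}=\frac{\tau^2}N.\tag{4}$$
The parameter $\theta$ consists of vectors $\theta_{tj}$ for $0\le t\le K$ and $\theta'_{tj}$ for $1\le t\le K$, where $1\le j\le N_t$. Define
$$X_{0j}(z)=\phi(\theta_{0j}^\top z),\qquad X_{tj}(z)=\phi(\theta_{tj}^\top z)-\phi(\theta_{tj}'^\top z)\quad(t\ge1),$$
$$G_\theta(z)=\big(2^{t/2}N_t^{-1/2}X_{tj}(z)\big)_{t,j}.$$
Under the layer prior $P_{K,N}$ these vectors are independent, with $\theta_{tj}\sim\mathcal N(0,\sigma_t^2I)$ and $\theta'_{tj}\sim\mathcal N(0,\sigma_{t-1}^2I)$.

**Lemma 3.4.** *There is an absolute constant $C_1$ with the following property. Let $\rho,T\ge1$, and let matrices $A,V$ satisfy $\|A\|_2\le1$, $\|V\|_2\le2$ and $\|A\|_F^2+\|V\|_F^2\le\rho$. Suppose*
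$$N\ge C_1(K+1)^2(\rho\ln^3N_0+T).\tag{5}$$
*Then there is a finitely supported random pair $(\mu,V^+)$ such that, for $\theta=\mu+\mathbf u$ with independent $\mathbf u\sim P_{K,N}$:*

1. *Every value of $(\mu,V^+)$ satisfies $\|V^+\|_2\le2$, $\|V^+\|_F\le4\|A\|_F$ and*
$$D_{\rm KL}(\mu+\mathbf u\,\|\,P_{K,N})\le(K+1)N\rho/\tau^2.$$
2. *For each fixed $z$, with probability at least $1-5(K+1)e^{-T}$,*
$$\|V^+G_\theta(z)-A\phi(Vz)\|\le3\tau\|z\|,\qquad\|G_\theta(z)\|\le\|Vz\|+\tfrac12\|z\|.$$

*Proof.* See App. C. $\square$

The matrix $V^+$ can serve as $V$ in the next layer, and the last inequality keeps the features bounded. The lemma can therefore be iterated without losing a constant factor per layer.

**Lemma 3.5.** *Fix $n$, input and output dimensions $D$ and $d_y$, and integers $K,T\ge1$ with $\tau=2^{-6-K}\le1/(12n)$. There is a prior $P$ on functions $F:\mathbb R^D\to\mathbb R^{d_y}$, depending only on these numbers, with the following property. Let*
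$$g(z)=A_n\phi(\cdots\phi(A_1z)\cdots),\qquad\|A_l\|_2\le1,\quad\|A_l\|_F^2\le r_l,\quad r_l\ge1,$$
*and put $L=\ln(T\sum_lr_l/\tau)$. Then there is a posterior $Q$ with*
$$D_{\rm KL}(Q\|P)\le C\tau^{-2}\sum_lr_l(L^6r_l+L^3T)$$
*such that every $z$ with $\|z\|\le2$ and $\|A_1z\|\le1$ satisfies*
$$Q\big(\|F(z)-g(z)\|_\infty>12n\tau\big)\le(5n(K+1)+2d_y)e^{-T}.$$

*Proof.* See App. D. $\square$

Finally, let the columns of $E$ be the top $k$ right singular vectors of $W_1$. Restricting the attack to points $x+\epsilon E\zeta$, with $\zeta$ in the unit ball of $\mathbb R^k$, changes the robust margin by at most $\gamma/2$. The matrix $E$ depends on the network, but it can be absorbed into the first layer of a network with input $(x/B,\zeta)$. A fixed net of values of $\zeta$ then serves all networks with the same $k$. Lem. 3.5 with $T=\tilde{\mathcal O}(k+1)$ controls the surrogate on this net, and Thm. 2.1, applied to each class, gives Prop. 3.1.

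## 4 Tightness results

### 4.1 A matching lower bound

Let $\mathcal F_r$ be the class of two-layer, two-class networks with
$$\|W_1\|_2\le1,\qquad\|W_1\|_F^2\le r,\qquad\|W_2\|_F\le1.$$
For $\gamma\le\epsilon\le B/2$, taking $s_1=s_2=1$ and using (2) gives $\Psi/\gamma^2\le Cr^2B^2\epsilon^2/\gamma^4$. This order is attained.

**Proposition 4.1.** *There is an absolute constant $C_0$ with the following property. Let $r\ge1$, $\gamma>0$, $0<\epsilon\le B/2$ and $\kappa=r\epsilon^2/\gamma^2$, and suppose $\epsilon/\gamma\ge C_0\ln^{C_0}(e+\kappa)$. Then there are*
$$N\ge\frac{r^2B^2\epsilon^2}{C_0\,\gamma^4\ln^{C_0}\kappa},$$
*a dimension $d\le C_0N$, and points $x_1,\dots,x_N,x_-\in\mathcal X_B$ such that, for every $I\subseteq\{1,\dots,N\}$, some network in $\mathcal F_r$ of width at most $\kappa$ satisfies*
$$RM(x_i,1)\le-2\gamma\ \ (i\in I),\qquad RM(x_i,1)\ge2\gamma\ \ (i\notin I),\qquad RM(x_-,2)\ge2\gamma.\tag{6}$$
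*Consequently, if class 1 is uniform on $x_1,\dots,x_N$ and class 2 is concentrated at $x_-$, then*
$$\mathbb E\sup_{f_{\mathbf w}\in\mathcal F_r}\Big(\|\mathcal C^{f_{\mathbf w}}_{\mathcal D'}\|_1-\|\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}\|_1\Big)\ge c\min\Big\{1,\sqrt{N/m_1}\Big\}.\tag{7}$$
*When $m_1\le N/2$, every sample admits a network with $\mathcal C^{f_{\mathbf w}}_{\mathcal S',\gamma}=0$ and worst-class robust error at least $1/2$.*

*Proof.* See Sec. 4.2 and App. G. $\square$

**Remark 3.** The clean margins of $\mathcal F_r$ have Rademacher complexity $\mathcal O(B\sqrt{r/m})$ (Neyshabur et al., 2015). They therefore shatter only $\mathcal O(rB^2/\gamma^2)$ points with margin $\gamma$. For $\epsilon=B/2$, the robust margins shatter the square of this number, up to logarithms.

Taking also $r=B=1$ and $\gamma\to0$, (6) shows that the robust margins have Rademacher complexity at least $2\gamma\ge N^{-1/4}/\operatorname{polylog}N$ on these $N$ points. Thus Cor. 3.2 does not extend to the robust setting by replacing $B$ with $B+\epsilon$, even with extra factors polylogarithmic in $h$ and $d$.

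### 4.2 The perturbation as a witness

We store $R$ messages of $2^q$ bits each, in encoded form, in the columns of the first layer. An input names a message and a position in it. The perturbation supplies a witness that the named bit is zero, and the hidden layer checks this witness. The adversary succeeds exactly when the bit is zero. Up to powers of $q$, the squared Frobenius norm is only $R+2^q$, although the network controls $R2^q$ outcomes.

**Lemma 4.2.** *There is an absolute constant $C_2\ge1$ with the following property. Let $q\ge2$ and $R\ge1$ be integers, and put $H=q^{C_2}$. There are points $p_{i\omega}$ in the unit ball of $\mathbb R^{R+q+1}$, indexed by $i\le R$ and $\omega\in\{0,1\}^q$, such that every array of bits $(a_{i\omega})$ admits a network*
$$g(p,z)=v^\top\phi(Up+U'z)$$
*with these properties:*

1. *It has at most $H2^q$ hidden units. The dimension of $z$ depends only on $q$ and is $\mathcal O(2^q)$.*
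2. *Its weights satisfy $\|v\|\le1$ and*
$$\|U\|_2^2\le H^2(1+R2^{-q}),\quad\|U\|_F^2\le H^2R,\quad\|U'\|_2\le H,\quad\|U'\|_F^2\le H^22^q.$$
3. *If $a_{i\omega}=0$, then $g(p_{i\omega},z)=-1$ for some $z$ with $\|z\|\le1$.*
4. *If $a_{i\omega}=1$, then $g(p_{i\omega},z)\ge1$ for all $z$.*

*Proof.* See App. F. $\square$

## 5 Conclusion

The worst-class robust error of a ReLU network can be bounded without reference to its width, its input dimension or the number of classes. Apart from enlarging the input radius, the adversary enters the bound only through the attack dimension, and two-layer networks show that the resulting cost is necessary.

Our results concern $\ell_2$ attacks, and the constants are not optimized. The lower bound applies to guarantees that are uniform over the class, so a particular training algorithm may do better. We do not claim optimality in the depth, in the logarithmic factors, or outside the range of Prop. 4.1.

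## References

- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J. Comput., 2006.
- A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. NeurIPS, 2019.
- M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. Electron. Commun. Probab., 2012.
- G. Jin, S. Wu, J. Liu, T. Huang, R. Mu. Enhancing robust fairness via confusional spectral regularization. ICLR, 2025. arXiv:2501.13273.
- V. Kumar, G. Mon. Relaxed local correctability from local testing. STOC, 2024.
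- A. Ledent, R. Alves, Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
- B. Li, W. Liu. WAT: Improve the worst-class robustness in adversarial training. AAAI, 2023.
- Z. Li, B. Wang, J. Hu, X. Huang, Y. Dong. FragileFlow: Spectral control of correct-but-fragile predictions for foundation model robustness. arXiv:2605.08896, 2026.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- D. McAllester. Simplified PAC-Bayesian margin bounds. COLT, 2003.
- W. Mustafa, Y. Lei, M. Kloft. On the generalization analysis of adversarial learning. ICML, 2022.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.
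- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math., 2008.
- M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. JMLR, 2002.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Trans. Inf. Theory, 1996.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- J. Xiao, Y. Fan, R. Sun, Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. arXiv:2211.14966, 2022.
- J. Xiao, R. Sun, Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. NeurIPS, 2023.
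- J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. COLT, 2024.
- H. Xu, X. Liu, Y. Li, A. Jain, J. Tang. To be robust or to be fair: Towards fairness in adversarial training. ICML, 2021.
- X. Yi, G. Jin, X. Huang, S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.
- Z. Zhu et al. Confusion-aware spectral regularizer for long-tailed recognition. arXiv:2603.16732, 2026.

## Appendix A. Related work

**Worst-class bounds.** Li and Liu (2023) bound the worst-class robust risk through Rademacher complexity. The confusion-matrix approach of Jin et al. (2025) has been carried over to long-tailed recognition (Zhu et al., 2026) and foundation models (Li et al., 2026). Both works pass through the spectral norm of an error matrix.

**Robust generalization.** The bounds of Xiao et al. (2022, 2023) are polynomial in the width, and that of Mustafa et al. (2022) is polynomial in the input dimension. Xiao et al. (2024) state a bound that is only logarithmic in both, but uses entrywise $\ell_1$ norms of the weights. These can be as large as $\sqrt{hd}$ for a rank-one matrix of unit Frobenius norm. Their bound is therefore not size-free under our constraints, and it does not conflict with Prop. 4.1.

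**Clean generalization.** Bartlett et al. (2017) use $(2,1)$-norms, which can also grow with the width at fixed Frobenius norm. The size-free bound of Golowich et al. (2018) involves the product of the Frobenius norms. Ledent et al. (2025) exploit approximate low rank but retain a dependence on width. Yi et al. (2026) refine the PAC-Bayesian analysis using anisotropic posteriors and the inequality of Hsu et al. (2012), which we also use. The closest result is that of Shamir (2026), discussed in Sec. 3.

**Sources of the lower bound.** Storing exponentially many possible patterns in the columns of a matrix with small Frobenius norm is related to the constructions of Magen and Shamir (2023). Our witness plays the role of a PCP of proximity (Ben-Sasson et al., 2006). The code uses the error-reduction idea of Spielman (1996), nested at high rate in the spirit of Kumar and Mon (2024). App. F proves every property of the code that we need.

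## Appendix B. Proof of Lem. 3.3

The argument follows the chaining method of Rudelson and Vershynin (2008). Write $\mathsf N$ for covering numbers. We use two standard facts.

- **Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Sec. 3.3). For a seminorm $\|\cdot\|_*$ and a standard Gaussian vector $\xi$, the Euclidean unit ball satisfies $\ln\mathsf N(\|\cdot\|_*,s)\le C(\mathbb E\|\xi\|_*/s)^2$.
- **Dudley's bound** (see Bartlett et al., 2017, Lem. A.5). Consider a subset of $\mathbb R^N$ that contains $0$ and has radius at most $b$ in the root-mean-square norm. For $0<\lambda\le b$, its Rademacher complexity is at most $C\lambda+CN^{-1/2}\int_\lambda^b\sqrt{\ln\mathsf N(s)}\,ds$.

Let $Z$ be the supremum in the lemma. By symmetrization, $\mathbb EZ$ is at most twice the expected Rademacher complexity of
$$\mathcal T=\big\{\big((u^\top a_j)\chi(v_j^\top z)\big)_{j\le N}:\ \|u\|,\|z\|\le1\big\}.$$

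Fix the sample. Let $\hat A$ and $\hat V$ have columns $a_j/\sqrt N$ and $v_j/\sqrt N$, and put $S=1+\|\hat A\|_2+\|\hat V\|_2$. The radius of $\mathcal T$ is at most $S\sqrt\rho$. The distance between the points indexed by $(u,z)$ and $(u',z')$ is at most
$$(1+\|\hat V\|_2)\max_j|a_j^\top(u-u')|+\|\hat A\|_2\max_j|v_j^\top(z-z')|.$$
Both maxima are seminorms with Gaussian mean at most $\sqrt{2\rho\ln(2N)}$. Hence $\ln\mathsf N(\mathcal T,s)\le CS^2\rho\ln N/s^2$. Dudley's bound with $\lambda=S\sqrt{\rho/N}$ gives
$$\mathbb EZ\le C\vartheta\,\big(1+\mathbb E\|\hat A\|_2+\mathbb E\|\hat V\|_2\big).\tag{8}$$

Apply (8) first to the pair $(a,a)$ with $\chi$ the identity. Then $Z=\|\hat A\hat A^\top-\mathbb Eaa^\top\|_2$, so
$$\mathbb E\|\hat A\|_2^2\le4+C\big(1+2(\mathbb E\|\hat A\|_2^2)^{1/2}\big).$$
Thus $\mathbb E\|\hat A\|_2\le C$, and the same argument applies to $\hat V$. Substituting into (8) proves the lemma. $\square$

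## Appendix C. Proof of Lem. 3.4

Suppose $\xi$ has independent coordinates with $\mathbb Ee^{\lambda\xi_j}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The inequality of Hsu et al. (2012) implies that, for every matrix $\mathsf M$,
$$\mathbb P\big(\|\mathsf M\xi\|>\sigma(\|\mathsf M\|_F+\sqrt{2T}\|\mathsf M\|_2)\big)\le e^{-T}.\tag{9}$$

**Construction.** Let $A_i$ be the $i$-th column of $A$, and let $V_i$ be the $i$-th row of $V$, viewed as a vector. Draw $i$ with probability $p_i$ proportional to $\|A_i\|^2+\|V_i\|^2$, and set $(a,v)=(A_i,V_i)/\sqrt{p_i}$. If $A=V=0$, take $a=v=0$. Then $\|a\|^2,\|v\|^2\le\rho$ and
$$\mathbb Eaa^\top=AA^\top,\qquad\mathbb Evv^\top=V^\top V,\qquad\mathbb E\,a\phi(v^\top z)=A\phi(Vz).$$
The last identity uses the homogeneity of $\phi$.

Let $\phi_\sigma(s)=\mathbb E\phi(s+\sigma\xi)$ for a standard normal $\xi$. Put $\chi_0=\phi_{\sigma_0}$ and $\chi_t=\phi_{\sigma_t}-\phi_{\sigma_{t-1}}$ for $t\ge1$. Then
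$$\sum_{t=0}^K\chi_t=\phi_\tau,\qquad|\phi_\tau-\phi|\le\tau,\qquad|\chi_t|\le\sigma_t\quad(t\ge1).$$

Draw independent copies $(a_{tj},v_{tj})$ for $0\le t\le K$ and $j\le N_t$. Let $\hat A_t$ have columns $a_{tj}/\sqrt{N_t}$, and put
$$Y_t(z)=\frac1{N_t}\sum_ja_{tj}\chi_t(v_{tj}^\top z)-\mathbb E\,a\chi_t(v^\top z).$$
Let $\mathcal E$ be the event that the following four conditions hold:

- (E1) $\|\hat A_t\|_2^2\le2$ for all $t$.
- (E2) $\sum_t2^{-t}\|\hat A_t\|_F^2\le16\|A\|_F^2$.
- (E3) $\|N_0^{-1}\sum_jv_{0j}v_{0j}^\top-V^\top V\|_2\le1/16$.
- (E4) $\sup_{\|z\|\le1}\|Y_0(z)\|\le\tau$.

The sum in (E2) has mean at most $2\|A\|_F^2$. By Lem. 3.3 and (5), both $\|\hat A_t\hat A_t^\top-AA^\top\|_2$ and the norm in (E3) have mean at most $C/(\sqrt{C_1}(K+1))$. The supremum in (E4) has mean at most $C\tau/\sqrt{C_1}$, because $N_0=N\sigma_0^2/\tau^2$. For large $C_1$, Markov's inequality shows that each of the four conditions fails with probability at most $1/8$. So $\mathbb P(\mathcal E)\ge1/2$.

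Draw the sample conditionally on $\mathcal E$. Let $\mu$ assign the value $v_{tj}$ to both $\theta_{tj}$ and $\theta'_{tj}$, and set
$$V^+=[\hat A_0,\ 2^{-1/2}\hat A_1,\ \dots,\ 2^{-K/2}\hat A_K].$$
The norm bounds in part 1 follow from (E1) and (E2). By (4), the Gaussian KL divergence is at most $\sum_tN_t\rho/\sigma_t^2=(K+1)N\rho/\tau^2$. This proves part 1.

For part 2, homogeneity lets us assume $\|z\|=1$. We decompose the error as
$$V^+G_\theta(z)-A\phi(Vz)=\underbrace{\mathbb E\,a(\phi_\tau-\phi)(v^\top z)}_{\text{bias}}+\underbrace{\sum_tY_t(z)}_{\text{sampling}}+\underbrace{\sum_t\frac1{N_t}\sum_ja_{tj}\big(X_{tj}(z)-\chi_t(v_{tj}^\top z)\big)}_{\text{noise}}.$$

**Bias.** The inner product of the bias with a unit vector $u$ is at most $\tau\,\mathbb E|u^\top a|\le\tau\|A\|_2$. Its norm is therefore at most $\tau$.

**Sampling.** By (E4), $\|Y_0(z)\|\le\tau$. Fix $t\ge1$, and work first without conditioning on $\mathcal E$. Take an independent copy of the level-$t$ sample, marked by tildes.

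Since $\mathbb E\|\tilde Y_t\|^2\le\rho\sigma_t^2/N_t=\rho\tau^2/N$, with probability at least $1/2$ we have both $\|\tilde A_t\|_2^2\le2$ and $\|\tilde Y_t\|\le2\tau\sqrt{\rho/N}$. Let $\mathcal H$ be the event $\|\hat A_t\hat A_t^\top+\tilde A_t\tilde A_t^\top\|_2\le4$. By independence, for every $s>0$,
$$\mathbb P\big(\|\hat A_t\|_2^2\le2,\ \|Y_t\|>s+2\tau\sqrt{\rho/N}\big)\le2\,\mathbb P\big(\mathcal H,\ \|Y_t-\tilde Y_t\|>s\big).$$

Now swap the $j$-th members of the two samples with probability $1/2$, independently over $j$. This preserves the joint law and the event $\mathcal H$. It turns $Y_t-\tilde Y_t$ into $\mathsf M\xi$, where $\xi$ is a vector of independent signs and $\mathsf M$ has columns
$$N_t^{-1}\big(a_{tj}\chi_t(v_{tj}^\top z)-\tilde a_{tj}\chi_t(\tilde v_{tj}^\top z)\big).$$
We have $\|\mathsf M\|_F\le2\tau\sqrt{\rho/N}$. On $\mathcal H$ we also have $\|\mathsf M\|_2\le4\sigma_t/\sqrt{N_t}=4\tau/\sqrt N$.

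Apply (9) and divide by $\mathbb P(\mathcal E)\ge1/2$. Conditionally on $\mathcal E$, we obtain
$$\|Y_t(z)\|\le C\tau\sqrt{(\rho+T)/N}$$
except with probability $4e^{-T}$.

**Noise.** Fix a sample in $\mathcal E$. The variables $X_{tj}(z)$ are independent, with means $\chi_t(v_{tj}^\top z)$. Each is a $\sqrt5\sigma_t$-Lipschitz function of at most two standard normals. By Gaussian concentration, (9) applies to the centered variables with $\sigma=\sqrt5\sigma_t$.

Take $\mathsf M=\hat A_t/\sqrt{N_t}$, and use $\|\hat A_t\|_F^2\le\rho$ and (E1). The level-$t$ noise term has norm at most $C\tau\sqrt{(\rho+T)/N}$, except with probability $e^{-T}$.

By (5), the three contributions sum to at most
$$2\tau+C(K+1)\tau\sqrt{(\rho+T)/N}\le3\tau.$$

**Feature norm.** At $\theta=\mu$, all features with $t\ge1$ vanish. Hence (E3) gives $\|G_\mu(z)\|\le\|Vz\|+1/4$.

Let $\mathsf D$ be the diagonal matrix with entries $2^{t/2}N_t^{-1/2}\sigma_t$. Since $\phi$ is 1-Lipschitz,
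$$\|G_\theta(z)-G_\mu(z)\|\le\|\mathsf D\xi\|+2\|\mathsf D\xi'\|$$
for standard Gaussian vectors $\xi,\xi'$. Here $\|\mathsf D\|_F^2\le2\sigma_0^2$ and $\|\mathsf D\|_2^2\le\sigma_0^2/N\le\sigma_0^2/T$. By (9), the right side is at most $6\sqrt2\sigma_0<1/4$, except with probability $2e^{-T}$.

The failure probabilities sum to $(4K+(K+1)+2)e^{-T}\le5(K+1)e^{-T}$. $\square$

## Appendix D. Proof of Lem. 3.5

**Prior.** Let $\pi(i)=1/((i+1)(i+2))$, a probability distribution on the nonnegative integers. Draw $N^{(1)}-1,\dots,N^{(n-1)}-1$ independently from $\pi$. Given these numbers, draw independent parameters $\theta_l\sim P_{K,N^{(l)}}$ and a matrix $\Theta$ with independent $\mathcal N(0,\tau^2/T)$ entries. Set
$$F=\Theta\,G_{\theta_{n-1}}\circ\cdots\circ G_{\theta_1}.$$
All dimensions are determined by $D$, $d_y$, $K$ and the $N^{(l)}$.

**Posterior.** Put
$$\rho_l=16r_l+r_{l+1},\qquad N^{(l)}=\lceil C'(L^5\rho_l+L^2T)\rceil.$$
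We have $K+1\le2L$ and $\ln(4^KN^{(l)})\le C(L+\ln C')$. So (5) holds for a large enough absolute constant $C'$.

Start from $V_1=A_1$. For $l=1,\dots,n-1$, apply Lem. 3.4 to $(A,V)=(A_{l+1},V_l)$ with fresh randomness. This gives $(\mu_l,V_{l+1})$ and $\theta_l=\mu_l+\mathbf u_l$. Part 1 of that lemma supplies the hypotheses for the next step. Finally, let $\Theta$ be $V_n$ plus independent $\mathcal N(0,\tau^2/T)$ entries.

**KL divergence.** The pairs $(\mu_l,V_{l+1})$ do not depend on the Gaussian noises, so $Q$ is a mixture of product Gaussians. By convexity of the KL divergence,
$$D_{\rm KL}(Q\|P)\le\sum_{l<n}\Big(\frac{(K+1)N^{(l)}\rho_l}{\tau^2}+2\ln(N^{(l)}+1)\Big)+\frac{8Tr_n}{\tau^2}.$$
This is at most $C\tau^{-2}\sum_lr_l(L^6r_l+L^3T)$.

**Accuracy.** Define the surrogate features by $z_1=z$ and $z_{l+1}=G_{\theta_l}(z_l)$. Define the true preactivations by $g_1=A_1z$ and $g_{l+1}=A_{l+1}\phi(g_l)$, so that $\|g_l\|\le1$.

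Conditionally on the earlier layers, part 2 of Lem. 3.4 holds at $z_l$ except with probability $5(K+1)e^{-T}$. If it holds at every layer, we claim that
$$\|z_l\|\le4,\qquad\|V_lz_l-g_l\|\le12(l-1)\tau.$$
This is clear for $l=1$. If it holds for $l$, then $\|V_lz_l\|\le2$, so $\|z_{l+1}\|\le2+2$. Moreover,
$$\|V_{l+1}z_{l+1}-g_{l+1}\|\le3\tau\|z_l\|+\|A_{l+1}(\phi(V_lz_l)-\phi(g_l))\|\le12l\tau.$$

Given such a $z_n$, each coordinate of $(\Theta-V_n)z_n$ is a centered Gaussian with variance at most $16\tau^2/T$. It exceeds $12\tau$ in absolute value with probability at most $2e^{-T}$. A union bound over the layers and the $d_y$ outputs completes the proof. $\square$

## Appendix E. Proofs of Prop. 3.1 and Cor. 3.2

**Hypotheses and prior.** For each $k\ge0$ and $K\ge1$, fix a $\tau$-net $\mathcal Z_{k,K}$ inside the unit ball of $\mathbb R^k$, of size at most $(3/\tau)^k$, where $\tau=2^{-6-K}$. A hypothesis is a tuple $(k,K,T,J,F)$ with $F:\mathbb R^{d+k}\to\mathbb R^{d_y}$. Its loss at $(x,y)$ is
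$$\mathbf 1[M_F(x,y)\le J\tau],\qquad\text{where }M_F(x,y)=\min_{\zeta\in\mathcal Z_{k,K}}M(F(x/B,\zeta),y).$$
Under the prior, $k$, $K-1$, $T-1$ and $J$ are independent with law $\pi$, and $F$ follows the prior of Lem. 3.5. This prior depends only on $n$, $d$ and $d_y$.

Apply Thm. 2.1 to each class with confidence parameter $\delta/d_y$, and work on the event that all these inequalities hold. It remains to construct a posterior for each network, each choice of $s_l$ and each $\gamma$.

**Parameters.** Put $\eta=\gamma/((B+\epsilon)\Lambda)$. If $\eta>2$, then $\hat R_{j,\gamma}=1$ and there is nothing to prove. The claim is also trivial if $\Psi/\gamma^2>m$. So assume
$$\eta\le2,\qquad\Psi/\gamma^2=n^2\eta^{-2}\sum_lr_l(r_l+k)\le m.$$
Then $k\le m$, $\sum_lr_l\le m$ and $n/\eta\le\sqrt m$.

Choose $K\ge1$ so that $\eta/(256n)<\tau\le\eta/(128n)$. There is then an integer $J\le256n$ with
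$$\eta/2+26n\tau\le J\tau\le\eta-24n\tau.\tag{10}$$
Set
$$T=\big\lceil k\ln(3/\tau)+\ln\big(m(5n(K+1)+2d_y)\big)\big\rceil.$$
Then $T\le C(k+1)\ln(2m)$, and the quantity $L$ of Lem. 3.5 is at most $C\ln(2m)$.

**Reduction of the attack.** Let $E\in\mathbb R^{d\times k}$ contain the top $k$ right singular vectors of $W_1$. Let $g$ be the network with weights
$$A_1=\frac{W_1\,[BI,\ \epsilon E]}{s_1(B+\epsilon)},\qquad A_l=W_l/s_l\quad(l\ge2).$$
Since $\|[BI,\epsilon E]\|_2\le B+\epsilon$, these weights meet the hypotheses of Lem. 3.5. So does every input $z=(x/B,\zeta)$ with $x\in\mathcal X_B$ and $\|\zeta\|\le1$. By homogeneity,
$$g(x/B,\zeta)=\frac{f_{\mathbf w}(x+\epsilon E\zeta)}{(B+\epsilon)\Lambda}.$$

Given a perturbation $\Delta$ with $\|\Delta\|\le\epsilon$, choose $\zeta\in\mathcal Z_{k,K}$ with $\|E^\top\Delta-\epsilon\zeta\|\le\epsilon\tau$. By the definition of $k$,
$$\frac{\|W_1(\Delta-\epsilon E\zeta)\|}{s_1(B+\epsilon)}\le\frac{\gamma/(4\Lambda)+\epsilon\tau}{B+\epsilon}\le\frac\eta4+\tau.$$
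The later layers of $g$ are 1-Lipschitz, and $M(\cdot,y)$ is 2-Lipschitz in $\ell_\infty$. Writing $\overline{RM}=RM/((B+\epsilon)\Lambda)$, we obtain
$$\overline{RM}(x,y)\le M_g(x,y)\le\overline{RM}(x,y)+\eta/2+2\tau.\tag{11}$$

**Posterior.** Let $Q$ fix the chosen integers $k,K,T,J$ and draw $F$ from the posterior of Lem. 3.5 for $g$. Fixing the integers adds at most $C\ln(2m)$ to the divergence. Since $\Psi/\gamma^2\ge1$,
$$D_{\rm KL}(Q\|P)\le C\,\Psi\ln^6(2m)/\gamma^2.$$

Fix $(x,y)$. By a union bound over $\mathcal Z_{k,K}$, we have $|M_F(x,y)-M_g(x,y)|\le24n\tau$ with $Q$-probability at least $1-1/m$. On this event, (10) and (11) show that the loss is 1 if $RM(x,y)\le0$, and is 0 if $RM(x,y)>\gamma$. Averaging over class $j$ gives
$$R_j\le R_Q+1/m,\qquad\hat R_Q\le\hat R_{j,\gamma}+1/m.$$

Insert these inequalities into Thm. 2.1. The terms involving $1/m$ and $\ln(d_y(m_j+1))\le C\ln(2m)$ are absorbed into $\Gamma$, which proves the class-wise bound. Its right side increases with $\hat R_{j,\gamma}$ and decreases with $m_j$, so (3) follows. $\square$

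**Proof of Cor. 3.2.** Rescale so that $B=s_l=1$, and put $b=n(\sum_lr_l^2)^{1/2}$. We may assume $b\le\sqrt m$. For $\alpha\in[m^{-1/2},1]$, apply Lem. 3.5 with one output and
$$\frac{\alpha}{256n}<\tau\le\frac\alpha{128n},\qquad T=\lceil\ln(2m(5n(K+1)+2))\rceil.$$
The prior $P$ is the same for all networks in the class.

For a network $g$, let $\mathcal B_g$ be the set of functions within $\alpha/4$ of $g$ at all $m$ points. The posterior for $g$ satisfies
$$Q(\mathcal B_g)\ge1/2,\qquad D_{\rm KL}(Q\|P)\le\mathcal K_\alpha:=Cb^2\ln^6(2m)/\alpha^2.$$
Data processing gives $D_{\rm KL}(Q\|P)\ge Q(\mathcal B_g)\ln(1/P(\mathcal B_g))-\ln2$. Hence $P(\mathcal B_g)\ge e^{-2\mathcal K_\alpha}/4$.

Networks that are $\alpha$-separated in $\ell_\infty$ on the sample have disjoint sets $\mathcal B_g$. The covering number at scale $\alpha$ is therefore at most $4e^{2\mathcal K_\alpha}$. Dudley's bound with $\lambda=m^{-1/2}$ completes the proof. $\square$

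## Appendix F. Proof of Lem. 4.2

Put $b=12q$, $\alpha=2^{-18}b^{-2}$ and $\beta=\alpha/6$.

**Parity checks.** We claim that for every $\ell\ge1$ there are 12 partitions of $\{1,\dots,\ell\}$, each into $\lceil\ell/b\rceil$ blocks of size at most $b$, such that
$$\text{every set }I\text{ with }|I|\le\alpha\ell\text{ meets at least }8|I|\text{ of the blocks in exactly one point.}\tag{12}$$

Apply 12 independent uniform permutations to one fixed partition. Fix $I$ of size $s$ with $1\le s\le\alpha\ell$, and reveal its $12s$ placements one at a time. Call a placement a collision if it lands in a block that $I$ already occupies. Given the past, a collision has probability at most $2sb/\ell$.

If there are at most $2s$ collisions, then at least $8s$ blocks are met exactly once. The probability that (12) fails is therefore at most
$$\sum_{1\le s\le\alpha\ell}\Big(\frac{e\ell}s\Big)^s2^{12s}\Big(\frac{2sb}\ell\Big)^{2s}\le\sum_{s\ge1}(e/16)^s<1.$$
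Fix such partitions for every $\ell$.

**The code.** We define $c_t:\{0,1\}^{2^t}\to\{0,1\}^{\ell_t}$ for $0\le t\le q$. The map $c_0$ repeats its bit $\ell_0=12$ times. For a message $a$ with halves $a^0,a^1$, the word $c_t(a)$ begins with $(c_{t-1}(a^0),c_{t-1}(a^1))$. It continues with the parities of this string over all blocks of the 12 partitions. Thus
$$2\ell_{t-1}\le\ell_t\le2(1+1/q)\ell_{t-1}+12\le4\ell_{t-1}.$$
Also $\ell_t+12\le2(1+1/q)(\ell_{t-1}+12)$. Hence $2^q\le\ell_q\le66\cdot2^q$ and $\sum_t\ell_t\le2\ell_q$.

Fix a message $a\in\{0,1\}^{2^q}$ and an address $\omega\in\{0,1\}^q$, where $\omega_t$ selects a half at level $t$. Define
$$z_q^*=c_q(a),\qquad z^*_{t-1}[j]=z^*_t[j+\omega_t\ell_{t-1}]\quad(j\le\ell_{t-1}).$$
Then $z_0^*$ consists of 12 copies of the addressed bit $a_\omega$.

**The tests.** The input bits are $\omega$ and two strings $\mu,\mu'$ with $\mu\oplus\mu'=c_q(a)$. A witness consists of strings $z_t\in\{0,1\}^{\ell_t}$ for $0\le t\le q$. We impose the following weighted tests:

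- (T1) $z_q[j]=\mu[j]\oplus\mu'[j]$, with weight $1/\ell_q$ for each $j$.
- (T2) Each parity bit of $z_t$ equals the parity of its block in $z_t$, with weight $1/\ell_t$, for $t\ge1$.
- (T3) $z_{t-1}[j]=z_t[j+\omega_t\ell_{t-1}]$, with weight $1/\ell_{t-1}$ for each $j$ and $t\ge1$.
- (T4) $z_0[j]=0$, with weight $1/12$ for each $j$.

If $a_\omega=0$, then $z^*$ passes every test. We claim that if $a_\omega=1$, every witness fails tests of total weight more than $\beta$.

Suppose some witness fails weight at most $\beta$. Let $e_t$ be the fraction of positions where $z_t$ and $z_t^*$ differ. By (T1), $e_q\le\beta$.

Assume $e_t\le3\beta$, and let $I$ be the set of errors among the first $2\ell_{t-1}$ positions of $z_t$. Then $|I|\le3\beta\ell_t\le\alpha\cdot2\ell_{t-1}$, so (12) applies. Each block that meets $I$ exactly once produces a failed test (T2) or an erroneous parity bit. Therefore
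$$8|I|\le\beta\ell_t+3\beta\ell_t\le16\beta\ell_{t-1}.$$
By (T3), $e_{t-1}\le\beta+|I|/\ell_{t-1}\le3\beta$.

Induction gives $e_0\le3\beta<1/12$, so $z_0$ is all ones. Then the tests (T4) fail with total weight 1, a contradiction.

**Real witnesses.** Each test depends only on one linear form in its bits, with positive integer coefficients of sum at most $b+1$. For (T2), take all coefficients equal to 1. The other tests involve at most four bits, and we use coefficients $1,2,4,8$ in turn.

View the failure indicator as a $\{0,1\}$-valued function of this form on $\{0,\dots,b+1\}$, setting unused values to 0. Interpolate it linearly and extend it by constants. The result is nonnegative and 1-Lipschitz. It equals a constant plus $\mathcal O(b)$ shifted ReLUs with bounded coefficients.

Give each variable $\xi$ a weight $\lambda(\xi)$, equal to $1/\ell_t$ for coordinates of $z_t$, to $1/\ell_q$ for coordinates of $\mu$ and $\mu'$, and to 1 for each $\omega_t$. Then
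$$\sum_{\text{tests}}(\text{weight of the test})\cdot(\text{coefficient of }\xi)\le64\,\lambda(\xi).\tag{13}$$
Indeed, a coordinate of $z_t$ contributes at most $8/\ell_t$ on the left side of (T1) or (T3), at most $12/\ell_t$ in (T2), at most $32/\ell_t$ on the right side of (T3), and at most $1/\ell_t$ in (T4). An input bit contributes at most $8\lambda(\xi)$.

Let $\Pi$ be the weighted sum of the interpolated indicators, plus
$$64\sum_{\xi\text{ in the witness}}\lambda(\xi)\operatorname{dist}(\xi,\{0,1\}).$$
This is also a sum of ReLUs, because
$$\operatorname{dist}(\xi,\{0,1\})=\phi(-\xi)+\phi(\xi)-2\phi(\xi-\tfrac12)+2\phi(\xi-1).$$
By (13), the value of $\Pi$ at a real witness is at least the failed weight of its rounding to bits. Hence $g_0=2\Pi/\beta-1$ equals $-1$ at $z^*$ if $a_\omega=0$. If $a_\omega=1$, it is at least 1 at every real witness.

**Norms.** Add an input variable $o$, with value 1 and weight 1, to implement the shifts and constants. Then
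$$g_0=\sum_j\lambda_j\,c_j'\,\phi(\mathcal L_j)$$
with $\mathcal O(q2^q)$ terms. Here $\mathcal L_j$ is a linear form, $|c'_j|\le q^{\mathcal O(1)}$, and $\lambda_j$ is the weight of the test or variable that produced the term.

We have $\sum_j\lambda_j=\mathcal O(q^2)$. Each $\mathcal L_j$ has coefficients of total absolute value $\mathcal O(q)$, and each test produces $\mathcal O(q)$ terms. By Cauchy–Schwarz and (13), for all real values of the variables,
$$\sum_j\lambda_j\mathcal L_j^2\le q^{\mathcal O(1)}\sum_\xi\lambda(\xi)\,\xi^2.$$

Pass to the coordinates $\bar\xi=\sqrt{\lambda(\xi)}\,\xi$, and place a factor $\sqrt{\lambda_j}$ in each of the two layers. After moving a scalar between the layers,
$$g_0=v^\top\phi(U_0\bar\xi),\qquad\|v\|\le1,\quad\|U_0\|_2\le q^{\mathcal O(1)}.$$
In these coordinates, $z^*$ has norm at most $\sqrt{q+1}$. The witness block of $U_0$ has $\mathcal O(2^q)$ columns, so its squared Frobenius norm is at most $q^{\mathcal O(1)}2^q$.

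**Storing the messages.** Let $a_i=(a_{i\omega})_\omega$ for $i\le R$. Draw independent uniform strings $\mu_i$, and set $\mu_i'=\mu_i\oplus c_q(a_i)$. Let $Y$ and $Y'$ have the unit columns $(2\mu_i-\mathbf 1)/\sqrt{\ell_q}$ and $(2\mu'_i-\mathbf 1)/\sqrt{\ell_q}$.

Each of these matrices, taken alone, is a scaled matrix of independent signs. An $\ell\times R$ matrix of independent signs has expected spectral norm at most $C(\sqrt\ell+\sqrt R)$ (Vershynin, 2018, Sec. 4.4). So for some choice of the $\mu_i$,
$$\|Y\|_2+\|Y'\|_2\le C\sqrt{1+R2^{-q}}.$$

Consider the linear map on $\mathbb R^{R+q+1}$ given by
$$(u,\omega,o)\mapsto\Big(\tfrac12\big(Yu+o\mathbf 1/\sqrt{\ell_q}\big),\ \tfrac12\big(Y'u+o\mathbf 1/\sqrt{\ell_q}\big),\ \omega,\ o\Big).$$
Its spectral norm is at most $C\sqrt{1+R2^{-q}}$, and its squared Frobenius norm is at most $C(R+q)$. It sends $(\mathbf e_i,\omega,1)$ to the scaled input variables for message $a_i$ and address $\omega$.

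Compose this map with the input block of $U_0$ to obtain $U$, and let $U'$ be the witness block. Multiply both by $\sqrt{q+2}$, and set $p_{i\omega}=(\mathbf e_i,\omega,1)/\sqrt{q+2}$. All four properties hold for a large enough $C_2$. $\square$

## Appendix G. Proof of Prop. 4.1

**Parameters.** Let $q$ be the largest integer with $10^4q^{4C_2}2^q\le\kappa$. Put $H=q^{C_2}$ and $R=\lfloor2^qB^2/\epsilon^2\rfloor$. For large $C_0$, the hypothesis gives
$$q\ge2,\qquad\epsilon/\gamma\ge91H^2,\qquad2^q\ge\kappa/(C\ln^{4C_2}\kappa).$$
Hence $N=R2^q\ge4^qB^2/(2\epsilon^2)$ has the required size.

Write inputs as $x=(x_0,p,z)$ with $x_0\in\mathbb R$. The dimension is $\mathcal O(R+2^q)=\mathcal O(N)$. Our points are
$$x_{i\omega}=(\epsilon,\ Bp_{i\omega}/2,\ 0),\qquad x_-=(-B,0,0),$$
all of which lie in $\mathcal X_B$.

Given $I$, set $a_{i\omega}=0$ exactly on $I$, take $g$ from Lem. 4.2, and define
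$$F(x_0,p,z)=9H^2x_0/\epsilon+g(2p/B,\ 5Hz/\epsilon).$$
The second term vanishes at the origin. It is $(3H/\epsilon)$-Lipschitz in $p$ and $(5H^2/\epsilon)$-Lipschitz in $z$. The first term makes it costly for the adversary to spend its budget on $p$.

**Robust margins.** Consider perturbations $\Delta=(\Delta_0,\Delta_p,\Delta_z)$ of norm at most $\epsilon$.

- Suppose $a_{i\omega}=1$, and put $s=\|\Delta_p\|/\epsilon$. Then $\Delta_0\ge-\epsilon(1-s^2/2)$, so
$$F(x_{i\omega}+\Delta)\ge\tfrac92H^2s^2+1-3Hs\ge\tfrac12.$$
- Suppose $a_{i\omega}=0$, and let $z$ be the witness from Lem. 4.2. The admissible perturbation $\Delta=\big(-\epsilon\sqrt{1-(5H)^{-2}},\,0,\,\epsilon z/(5H)\big)$ gives
$$F(x_{i\omega}+\Delta)\le\tfrac9{25}-1\le-\tfrac12.$$
- At $x_-$, every $\Delta$ gives
$$F(x_-+\Delta)\le-9H^2(B-\epsilon)/\epsilon+3H+5H^2\le-1.$$

Thus the two-output network $f=(4\gamma F,0)$ satisfies (6).

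**Norms.** Using $x_0=\phi(x_0)-\phi(-x_0)$, write $F(x)=\bar v^\top\phi(\bar Wx)$. This network has at most $H2^q+2\le\kappa$ hidden units, and
$$\|\bar v\|\le\sqrt3,\qquad\|\bar W\|_2\le13H^2/\epsilon,$$
$$\|\bar W\|_F^2\le\frac{162H^4+4H^22^q+25H^42^q}{\epsilon^2}\le\frac{191H^42^q}{\epsilon^2}.$$
Take $W_1=7\gamma\bar W$, and let $W_2$ have rows $\frac47\bar v^\top$ and $0$. These weights compute $f$. They satisfy $\|W_2\|_F\le1$, $\|W_1\|_2\le91H^2\gamma/\epsilon\le1$ and $\|W_1\|_F^2\le10^4H^42^q\gamma^2/\epsilon^2\le r$. So $f\in\mathcal F_r$.

**The generalization gap.** All these networks have zero empirical and population error on class 2.

If $m_1\le N/2$, let $I$ be the set of unsampled points. The empirical confusion matrix vanishes, while $R_1\ge1/2$.

Otherwise, let $n_i$ be the number of occurrences of $x_i$. Put $\lambda=m_1/N>1/2$ and $I=\{i:n_i<\lambda\}$. The gap then equals
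$$\sum_{i\in I}\Big(\frac1N-\frac{n_i}{m_1}\Big)=\frac1{2m_1}\sum_{i=1}^N|n_i-\lambda|.$$
Each $n_i$ is binomial, with variance at least $\lambda/2$ and fourth central moment at most $\lambda+3\lambda^2\le5\lambda^2$. By Hölder's inequality,
$$\mathbb E|n_i-\lambda|\ge\frac{(\lambda/2)^{3/2}}{(5\lambda^2)^{1/2}}\ge c\sqrt\lambda.$$
The expected gap is therefore at least $c\sqrt{N/m_1}$, which proves (7). $\square$
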